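# RANDOMIZED APEX DUALITY AND THE COST OF A LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Apex dual bounds the value of a differentiable convex program on $R^n$ from below. It uses gradients at $n+1$ points and no information on where the solution lies. We show that two points and one random direction suffice if the bound may be false with a prescribed probability $\delta$. We then give a procedure for computing lower bounds whose error probability is at most $\delta$ on every program with finite convex functions. For feasible programs with a bounded set of nearly optimal points, its number of evaluations is within logarithmic factors of the classical dimension-free bound for a ball known to contain that set. In high dimension a factor $\log n$ is unavoidable, for both smooth and Lipschitz functions. For smooth strongly convex functions with condition number $16\le\kappa\le n^{1/4}$, with $n$ large and $\delta\le1/3$, confirming from convexity alone that a given point is nearly optimal takes $\Theta(\min\{n,\sqrt\kappa\log(n/\delta)\})$ gradient evaluations. Without randomization it takes $n+o(n)$.

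## 1. Introduction

We study the problem of bounding the value of a convex program from below when nothing is known about the location of its solution. Such a bound tells a minimization method when to stop. One would like it to have three properties:

a) Its validity should rest on convexity alone.

b) It should be given by explicit inequalities, with no equations to solve.

c) It should cost about as much as the minimization itself.

The accuracy certificates of Nemirovski, Onn and Rothblum [16] and the lower bounds of level methods [12] require a bounded set known to contain a solution, so they lack (a). Methods which dispense with such knowledge usually stop when the gradient is small [13]. This bounds the error only if a distance or a modulus of convexity is supplied. The Wolfe dual lacks (b). The Apex dual of Duffin [9], extended to constrained programs by Duffin, Karney and Prisman [10], has (a) and (b), but it needs $n+1$ gradients. The cost of extracting exact dual solutions by cutting planes also grows polynomially with $n$ [6]. In contrast, gradient methods minimize in a number of steps independent of $n$. We shall see that no deterministic procedure has both (a) and (c).

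In this paper we show that one random vector removes the obstruction, at a logarithmic price. In Sections 2 and 3 we construct a dual with two points in place of $n+1$. With probability at least $1-\delta$, all of its feasible solutions give true lower bounds. On that event it has no gap, provided the Apex dual is feasible. In Section 4 we compute bounds of this kind with $O(T\log(n\Gamma/\delta))$ evaluations, when the nearly optimal points form a bounded set. Here $T$ is essentially the classical cost of minimization over a ball containing that set, and $\Gamma$ measures the relative accuracy. The procedure is told neither the ball nor the smoothness of the functions. In Section 5 we prove matching lower bounds for smooth and for Lipschitz unconstrained problems in high dimension. For the smooth strongly convex class they also match in $\delta$. The outcome is Theorem 5.5. We close with a stopping rule, and with the observation that the grid or Monte Carlo search proposed in [10] can require exponentially many points.

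Several ingredients are borrowed. The use of a random vector to detect an unknown direction comes from eigenvalue estimation [8], [11], which covers the quadratic case of our randomized upper bound in substance. The reduction step of Section 4 is the modified perceptron update of Blum, Frieze, Kannan and Vempala [2], who also start it at random. Lemma 4.1 and the doubling of the radius come from accelerated level methods [4], [12]. Our lower bounds use hidden chains of directions, as in [15], [19], and the Wishart argument of Braverman, Hazan, Simchowitz and Woodworth [3]. A factor $\log n$ is known to be necessary for finding eigenvectors [18]. Quadratic examples cannot give our bounds on parallel rounds, since one round of $n+1$ evaluations determines a quadratic. Error bounds valid with a given probability are also studied in Lipschitz global optimization on a cube [20]. We know of no earlier lower bound for general convex programs with both (a) and (c).

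## 2. The unconstrained case

Throughout, $n\ge2$, all functions are finite on $R^n$, and $B(c,r)$ is a closed Euclidean ball. The origin may be placed at any convenient point, such as the best one known.

Let $f$ be convex and differentiable, with Legendre function $\phi(x)=f(x)-\langle\nabla f(x),x\rangle$. Each point $x$ supplies the inequality

$$f(z)\ge\phi(x)+\langle\nabla f(x),z\rangle\quad\text{for all } z. \tag{2.1}$$

The Apex dual averages $n+1$ of these so that the linear term vanishes identically. However, it is enough for that term to be nonnegative at a minimizer. The minimizer is unknown, but it is unlikely to be nearly orthogonal to a random vector.

To use this, fix $0<\delta<1$ and draw $u$ uniformly from the unit sphere, independently of the problem and of the origin. Put

$$\tau=\delta/\sqrt n,\qquad C=\{z:\ |\langle u,z\rangle|\ge\tau|z|\}.$$

LEMMA 2.1. *Let $f$ be any real function on a set $Z\subseteq R^n$. With probability at least $1-\delta$, the infimum of $f$ on $Z\cap C$ equals its infimum on $Z$.*

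PROOF. We may assume that $Z$ is nonempty. Let $(z_j)$ be a minimizing sequence. If infinitely many terms are zero there is nothing to prove. Otherwise, pass to a subsequence for which $z_j/|z_j|$ tends to a unit vector $d$. If $|\langle u,d\rangle|>\tau$, then $z_j\in C$ for all large $j$.

For $n\ge3$ the density of $\langle u,d\rangle$ is at most $\sqrt{n/2\pi}$, so the opposite event has probability at most $\tau\sqrt n=\delta$. For $n=2$ its probability is $(2/\pi)\arcsin\tau\le\tau$. ∎

Now let $x_+$ and $x_-$ be points whose gradients make angles less than $\arcsin\tau$ with $u$ and $-u$ respectively. Every nonzero $z\in C$ makes an angle at most $\arccos\tau$ with $u$ or with $-u$. It therefore has a nonnegative inner product with one of the two gradients. By (2.1),

$$f(z)\ge\min\{\phi(x_+),\phi(x_-)\}\quad\text{for all } z\in C. \tag{2.2}$$

On the event of Lemma 2.1, the right side is a lower bound for $f$ on all of $R^n$. The points $x_\pm$ may depend on $u$ in any way.

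EXAMPLE 1. Let $f(x)=\frac12\langle x-x^*,A(x-x^*)\rangle$ with $A$ positive definite. For $s>0$, the points $x_\pm=x^*\pm sA^{-1}u$ qualify, as do all points near them. They give the bound

$$-s|\langle u,x^*\rangle|-\tfrac12s^2\langle u,A^{-1}u\rangle,$$

which tends to $\min f=0$ with $s$.

EXAMPLE 2. Let $f(x)=\frac12(x_1^2+\dots+x_{n-1}^2)+x_n$, which is unbounded below. Its gradients fill the hyperplane with last coordinate 1. Hence a qualifying pair exists exactly when $|u_n|<\tau$. False bounds therefore do occur, and $\tau$ cannot be of larger order than $\delta/\sqrt n$.

## 3. The constrained case

We turn to the program

$$MP=\inf\{f(x):\ g_i(x)\le0,\ i=1,\dots,m\}, \tag{P}$$

where the functions are convex and, for the moment, differentiable. Write

$$L(x,\lambda)=f(x)+\sum_i\lambda_ig_i(x),\qquad \phi_\lambda(x)=L(x,\lambda)-\langle\nabla_xL(x,\lambda),x\rangle.$$

The *randomized Apex dual* seeks

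$$MU=\sup\ \min\{\phi_\lambda(x_+),\phi_\lambda(x_-)\} \tag{U}$$

over $\lambda\ge0$ and $x_+,x_-\in R^n$, subject to the two inequalities

$$\pm\langle u,\nabla_xL(x_\pm,\lambda)\rangle>\sqrt{1-\tau^2}\,|\nabla_xL(x_\pm,\lambda)|.$$

Like the Apex dual, it is explicit and has no equality constraints.

We use two facts from [10, Corollary 3.3 and Theorem 4.4]. A multiplier $\lambda\ge0$ is feasible for the Apex dual if and only if $L(x,\lambda)\to+\infty$ as $|x|\to\infty$. If such multipliers exist, the supremum of $\inf_xL(x,\lambda)$ over them is $MP$.

THEOREM 3.1. *For every differentiable convex program (P), we have $MU\le MP$ with probability at least $1-\delta$. If the Apex dual is feasible, then $MU\ge MP$ for every $u$.*

PROOF. At a feasible point $z$ we have $f(z)\ge L(z,\lambda)$. The first claim follows by applying (2.2) to $L(\cdot,\lambda)$ and Lemma 2.1 to $f$ on the feasible set.

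Let $\lambda$ be feasible for the Apex dual. By convexity, $L(x,\lambda)\ge a|x|-b$ for some $a>0$ and some $b$. Thus for $|s|<a$ the function $L(x,\lambda)-s\langle u,x\rangle$ has a minimizer $x(s)$. There $\nabla_xL=su$, and the minimum value is $\phi_\lambda(x(s))$. This value is a finite concave function of $s$, so it tends to $\inf_xL(x,\lambda)$ as $s\to0$. For $s>0$ the points $x(s)$ and $x(-s)$ are feasible for (U). Hence $MU\ge\inf_xL(x,\lambda)$, and we take the supremum over $\lambda$. ∎

For computation it is better to use all the tangent planes obtained so far. Differentiability is then unnecessary, and we drop it. An *evaluation* at $x$ returns the value $h(x)$ and one subgradient $h'(x)$ for each $h\in\{f,g_1,\dots,g_m\}$. Put

$$S(t,s)=\{z:\ f(z)\le t,\ g_i(z)\le s\text{ for all }i\}.$$

Let $P(t,s)$ be the set of $z$ which satisfy

$$f(x)+\langle f'(x),z-x\rangle\le t,\qquad g_i(x)+\langle g_i'(x),z-x\rangle\le s$$

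for every $i$ and every point $x$ evaluated so far. This polyhedron contains $S(t,s)$, and it shrinks as evaluations are made.

We say that the evaluations form a *cone certificate* for a number $\psi$ if $P(\psi,0)$ misses $C$. They form a *complete certificate* if $P(\psi,0)$ is empty. Lemma 2.1 gives

PROPOSITION 3.2. *A complete certificate for $\psi$ implies $\psi\le MP$. With probability at least $1-\delta$, the same is true of all cone certificates simultaneously.*

Complete certificates are essentially solutions of the original Apex dual. Indeed, suppose that $m=0$ and that the subgradients span $R^n$. An optimal basis for minimizing the maximum of the tangent planes then consists of $n+1$ planes with nonnegative weights, whose apex lies above $\psi$. The only difference from [10] is that some weights may vanish.

## 4. Complexity results

Fix a tolerance $\varepsilon>0$ and an initial radius $r_0>0$, and put $\eta=\varepsilon/3$. We estimate running times under the following hypothesis.

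**(H)** The program (P) has a finite value, and $S(MP+\varepsilon,\varepsilon)\subseteq B(0,R)$ for some $R\ge r_0$. There are $G,\Lambda>0$ and $\nu\in[0,1]$ such that every $h\in\{f,g_1,\dots,g_m\}$ satisfies $|h'(x)|\le G$ and

$$h(z)\le h(x)+\langle h'(x),z-x\rangle+\Lambda|z-x|^{1+\nu} \tag{4.1}$$

for all $x,z\in B(0,100R)$.

The first sentence of (H) holds whenever (P) and its Apex dual are feasible [10, Lemma 4.3]. The second always holds for some $G$, with $\nu=0$ and $\Lambda=2G$. It holds with $\nu=1$ when the gradients are Lipschitz. Put

$$T=1+\log(R/r_0)+\left(\Lambda R^{1+\nu}/\varepsilon\right)^{2/(1+3\nu)},\qquad\Gamma=2+GR/\varepsilon.$$

The last term of $T$ is the classical cost of minimization over a known ball of radius $R$ in high dimension [12], [17]. Constants implied by $O$ and $\Theta$ are absolute.

We begin with the accelerated level method of [4], [12], in the form that we need.

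LEMMA 4.1. *Given a ball $B(c,\varrho)$ and levels $t,s$, there is a search which makes evaluations only in the ball and ends in one of two ways:*

*(i) it finds a point of $S(t+\eta,s+\eta)$ in the ball;*

*(ii) $P(t,s)$ misses the ball.*

*If (4.1) holds on the ball, the search makes at most $2\lceil(4\Lambda\varrho^{1+\nu}/\eta)^{2/(1+3\nu)}\rceil$ evaluations. It does not use $\Lambda$ or $\nu$.*

PROOF. Let $F=\max\{f-t,g_1-s,\dots,g_m-s\}$, where $f$ is omitted if $t=+\infty$. Put $y_0=z_0=c$ and $\alpha_k=2/(k+1)$. At step $k$, evaluate at

$$x_k=(1-\alpha_k)y_{k-1}+\alpha_kz_{k-1}.$$

Stop if (ii) holds. Otherwise let $z_k$ be the point of $P(t,s)$ nearest to $c$, evaluate at $y_k=(1-\alpha_k)y_{k-1}+\alpha_kz_k$, and stop if $F(y_k)\le\eta$.

Put $D_k=|z_k-z_{k-1}|$. The polyhedra are nested, so $|z_k-c|^2\ge|z_{k-1}-c|^2+D_k^2$. Hence $\sum D_j^2\le\varrho^2$.

The maximum of the linearizations at $x_k$ of the terms of $F$ is convex, is at most $F$, and is nonpositive at $z_k$. Thus (4.1) gives

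$$F(y_k)\le(1-\alpha_k)F(y_{k-1})+\Lambda(\alpha_kD_k)^{1+\nu}.$$

Multiply by $k(k+1)$, sum, and apply Hölder's inequality:

$$k(k+1)F(y_k)\le4\Lambda k^{1-\nu}\sum_{j\le k}D_j^{1+\nu}\le4\Lambda k^{3(1-\nu)/2}\varrho^{1+\nu}.$$

So $F(y_k)\le4\Lambda\varrho^{1+\nu}k^{-(1+3\nu)/2}$, and the count follows. ∎

Our procedure runs in stages with $r=r_0,2r_0,4r_0,\dots$. When a stage *fails*, the next one begins. A stage uses two operations.

*Local solution.* Evaluate at the origin. Search $B(0,16r)$ with levels $(+\infty,0)$, and fail in case (ii). Otherwise let $y$ be the point found. If $m=0$, simply take $y=0$. Put

$$t_-=f(0)-16r|f'(0)|-\eta,\qquad t_+=f(y).$$

Then $P(t_-,0)$ misses the ball, and a point of $S(t_++\eta,\eta)$ is known. Bisect the interval $[t_-,t_+]$ by searching the ball with levels $(t,0)$, where $t$ is the midpoint. Replace $t_+$ by $t$ in case (i), and $t_-$ by $t$ in case (ii). When the length is at most $\eta$, we have a number $\psi=t_-$ and a point $\bar x$ with

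$$P(\psi,0)\cap B(0,16r)=\emptyset,\qquad\bar x\in S(\psi+2\eta,\eta). \tag{4.2}$$

Fail if $|\bar x|>r$. If $P(\psi,0)$ is empty, stop and return $\psi$ and $\bar x$. Otherwise let $b$ be the unit vector pointing to the point of $P(\psi,0)$ nearest the origin.

*Reduction of a vector $w$.* Repeat the following $J$ times, or until $w=0$. Put $v=w/|w|$ and $c=\bar x+24rv$. Search $B(c,21r)$ with levels $(\psi+2\eta,\eta)$, and fail in case (i). In case (ii), let $p$ be the point of $P(\psi+2\eta,\eta)$ nearest to $c$. Put $a=(c-p)/|c-p|$, and replace $w$ by $w-\langle w,a\rangle a$.

LEMMA 4.2. *Suppose that $b$ and a vector $w\ne0$ have both been reduced without failure. Then every $z$ remaining in $P(\psi,0)$ satisfies*

$$8r<2^{-J}|z|,\qquad\langle w,z\rangle<2^{1-J}|w||z|, \tag{4.3}$$

*where $w$ denotes the vector before reduction.*

PROOF. Consider one repetition. Every $z\in P(\psi+2\eta,\eta)$ satisfies $\langle a,z-c\rangle\le-21r$. Since $|c|\le25r$, it follows that $\langle a,z\rangle\le4r$. Taking $z=\bar x$ in the first inequality gives $\langle a,v\rangle\ge7/8$. The repetition therefore at least halves the length of the vector.

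Consequently $w=\sum_jc_ja_j+w'$, where $c_j\ge0$, $\sum c_j\le2|w|$ and $|w'|\le2^{-J}|w|$. As $P(\psi,0)\subseteq P(\psi+2\eta,\eta)$, we obtain

$$\langle w,z\rangle\le|w|\,(8r+2^{-J}|z|)\quad\text{on }P(\psi,0).$$

The same holds for $b$, while (4.2) gives $\langle b,z\rangle>16r$. This proves the first inequality in (4.3). The second follows by substitution. ∎

The *randomized procedure* takes $J=\lceil\log_2(2/\tau)\rceil$. In each stage it computes a local solution and reduces the three vectors $b$, $u$ and $-u$. If there is no failure, it returns $\psi$ and $\bar x$. Its only parameters are $\varepsilon$, $\delta$ and $r_0$.

THEOREM 4.3. *Let $f,g_1,\dots,g_m$ be arbitrary convex functions on $R^n$. The probability that the randomized procedure returns a number $\psi>MP$ is at most $\delta$. Any pair which it returns satisfies*

$$f(\bar x)\le\psi+\varepsilon,\qquad g_i(\bar x)\le\varepsilon\quad(i=1,\dots,m). \tag{4.4}$$

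*Under (H) it stops, for every $u$, after $O(T\log(n\Gamma/\delta))$ evaluations.*

PROOF. At termination, Lemma 4.2 gives $|\langle u,z\rangle|<\tau|z|$ on $P(\psi,0)$. So we have a cone certificate, and Proposition 3.2 applies. The inequalities (4.4) follow from (4.2).

Assume (H) and let $r\ge R$. By compactness, (P) has an optimal solution in $B(0,R)$. Hence the first search does not fail, and (4.2) forces $\psi<MP$. Therefore

$$S(\psi+3\eta,2\eta)\subseteq B(0,R). \tag{4.5}$$

In particular $|\bar x|\le r$. A failed reduction would produce a point of the set in (4.5) at distance at least $3r$ from $\bar x$, which is impossible. So this stage succeeds.

It follows that every stage has $r<2R$, and all evaluations lie in $B(0,46r)\subseteq B(0,100R)$. The interval to be bisected has length at most $32Gr+\eta$, so a stage makes $O(J+\log\Gamma)$ searches. Each search costs

$$O\big(1+(\Lambda r^{1+\nu}/\varepsilon)^{2/(1+3\nu)}\big).$$

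The exponent of $r$ here is at least one, so the sum of these costs over the stages is $O(T)$. ∎

When $m=0$, the theorem encloses the minimum in an interval of length $\varepsilon$, with error probability at most $\delta$. When (P) has a Lagrange multiplier $\lambda$, (4.4) gives $\psi\ge MP-(1+\sum\lambda_i)\varepsilon$.

We next consider the price of certainty. Reducing all the coordinate vectors would multiply the work by $n$. The second part of the next theorem shows that the cost of the dimension can be made additive.

THEOREM 4.4. *There are deterministic procedures which return $\psi$ and $\bar x$ only with a complete certificate and with (4.4), and which have the following costs under (H).*

*(i) $O(T\log(n\Gamma))$ rounds, each of at most $2n+1$ simultaneous evaluations.*

*(ii) $n+O\big(q^{-1}n\log\Gamma+T(q+\log n)\big)$ evaluations, where the integer parameter $q$ satisfies $q\ge4\log_2(18\Gamma)$.*

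PROOF. For (i), take $J=\lceil\log_2(2\sqrt n)\rceil$ and reduce $b$ and the $2n$ signed coordinate vectors in parallel. By (4.3), a point of $P(\psi,0)$ would have $|z_i|<|z|/\sqrt n$ for every $i$, which is impossible. The count is as before.

For (ii), keep a list $a_1,\dots,a_k$ of unit vectors, initially empty and retained from stage to stage. Put $A=\sum a_ia_i^T$. After each local solution, repeat the following while $A$ has an eigenvalue below $4^{-q}$.

Take a corresponding unit eigenvector $v$ and evaluate at $x=\bar x+3rv$. Fail if $x\in S(\psi+3\eta,2\eta)$. By (4.5) this cannot happen when $r\ge R$. Otherwise choose a function $h$ which violates its inequality in the definition of that set. Then $h(x)>h(\bar x)+\eta$, so

$$\langle h'(x),v\rangle>\eta/3r. \tag{4.6}$$

Append $a=h'(x)/|h'(x)|$ to the list.

We first bound the length of the list. Put $\gamma=\log_2(18\Gamma)>5$. By (4.6), $\langle a,v\rangle\ge2^{-\gamma}$. Hence each new vector multiplies $\det(I+4^qA)$ by

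$$1+4^qa^T(I+4^qA)^{-1}a\ge2^{2q-2\gamma-1}.$$

As long as $k\le2n$, the trace of $A$ bounds this determinant by $(1+4^qk/n)^n\le2^{(2q+2)n}$. Since $q\ge4\gamma$, we get

$$k\le n+2n\gamma/q\le3n/2.$$

So $k$ never reaches $2n$, and this bound holds throughout.

When the loop ends, the tangent plane that produced $a_i$ gives a known inequality $\langle a_i,z\rangle\le\beta_i$ on $P(\psi,0)$. Let $\beta$ be the largest of $8r$ and the $\beta_i$. We claim that $\beta=O(\Gamma r)$. Indeed, the point $x$ which produced $a_i$ has $|x|\le4r$ and $|h'(x)|\ge\eta/3r$, even if it comes from an earlier stage. If $h$ is a constraint, then $h(x)>0$ and $\beta_i\le4r$. If $h=f$, then $\psi-f(x)\le f(y)-f(x)\le20Gr$, so $\beta_i\le4r+60Gr^2/\eta$.

Now take $J=q+\lceil\log_2(n\beta/r)\rceil$, and reduce $b$ and $w=-\sum a_i$. Note that $|w|\le2n$. If a point $z$ remained in $P(\psi,0)$, then (4.3) would give

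$$2^{-q}|z|\le\sum_i|\langle a_i,z\rangle|\le4n\beta+\langle w,z\rangle<\frac{n\beta}{r}2^{-J}|z|\le2^{-q}|z|.$$

Thus $P(\psi,0)$ is empty. The procedure checks this before returning, so its answer is correct even without (H). Since $J=O(q+\log n)$ and $\log\Gamma=O(q)$, all the searches together cost $O(T(q+\log n))$. ∎

## 5. Lower bounds

In this section $m=0$. A *procedure* chooses points as measurable functions of earlier answers and of a random seed, and it may stop and return a real number $\psi$. It is *$\delta$-sound* if, for every convex function and every choice of subgradients, the probability that it returns $\psi>\inf f$ is at most $\delta$.

Fix $H,G,\varepsilon>0$. We measure the cost of sound procedures on two classes of easy functions.

- $\mathcal S(\kappa)$ consists of the functions with $H$-Lipschitz gradient which are strongly convex with modulus $H/\kappa$ and satisfy $f(0)\le\min f+\varepsilon$.
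- $\mathcal L(K)$ consists of the $G$-Lipschitz convex functions with $f(x)\ge f(0)+G|x|/K$, together with any choice of subgradients.

In both classes the minimization has already been done, and only the bound is missing. A procedure may be tuned to the class, but it must remain sound outside it.

We shall hide a direction of descent at the end of a chain. Let $v=(v_1,\dots,v_k)$ be an orthonormal system and write $x_i=\langle x,v_i\rangle$. Let $\Pi_j$ be the projection onto the orthogonal complement of $v_1,\dots,v_{j-1}$. Given $N\ge1$, put

$$\theta=5\sqrt{\ln(Nn)/n}.$$

Call $x$ *$j$-blind* if $|x_i|\le\theta|\Pi_jx|$ for all $i\ge j$.

LEMMA 5.1. *Let $k\le n/2$. Suppose that convex functions $f_v$ and $h_v$, with their subgradients, are given measurably in $v$, and that $\inf h_v=-\infty$. Suppose that for each $j\le k$, both functions give at every $j$-blind point $x$ the same answer $\mathcal A_j(x,v_1,\dots,v_j)$, where $\mathcal A_j$ is a Borel function.*

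*Then for every $\frac13$-sound procedure making at most $N$ evaluations per round, there is a $v$ such that the procedure stops on $f_v$ within $k$ rounds with probability at most $1/2$.*

PROOF. Choose $v$ uniformly at random. Consider an artificial run in which round $j$ is always answered by $\mathcal A_j$. The points of round $j$ then depend only on the seed and on $v_1,\dots,v_{j-1}$. Given these, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a space of dimension at least $n/2$.

In dimension $d$, a spherical cap $\{\langle\cdot,e\rangle\ge\theta\}$ has measure at most $e^{-d\theta^2/2}$ [1]. So the probability that some point of some round $j\le k$ is not $j$-blind is at most $2Nk^2e^{-n\theta^2/4}<1/6$.

Outside this event, the true runs on $f_v$ and $h_v$ both agree with the artificial run for $k$ rounds. Any number returned on $h_v$ is false, so that run stops with probability at most $1/3$. Hence the run on $f_v$ stops within $k$ rounds with probability at most $1/2$, on average over $v$. ∎

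THEOREM 5.2. *Consider a $\frac13$-sound procedure making at most $N$ evaluations per round. In each of the following cases, the indicated class contains a function on which the procedure stops within $k$ rounds with probability at most $1/2$:*

*(i) the class $\mathcal S(\kappa)$, if $\kappa\ge16$ and $n\ge25\kappa^3e^{14k/\sqrt\kappa}\ln(Nn)$;*

*(ii) the class $\mathcal L(K)$, if $K\ge8$ and $n\ge K^6e^{288k/K^2}\ln(Nn)$.*

PROOF OF (i). Put $\mu=16/\kappa\le1$. Define

$$d_0=0,\qquad d_1=1,\qquad d_{j+1}-2d_j+d_{j-1}=2\mu d_j,$$

and let $e_j=d_{j+1}-d_j\ge1$. Then $d_j=\sinh(j\alpha)/\sinh\alpha$, where $\cosh\alpha=1+\mu$, so that $\alpha\le6/\sqrt\kappa$. Hence

$$k\le d_{k+1}\le(k+1)e^{k\alpha}\le\sqrt\kappa\,e^{7k/\sqrt\kappa}.$$

The hypothesis on $n$ now gives

$$16k\theta\le16\theta d_{k+1}\le\mu. \tag{5.1}$$

In particular $k\le n/2$.

Let $\sigma=\sqrt{1+|x|^2}$ and put

$$t_0=\mu\sigma/4-x_1,\qquad t_j=x_j-x_{j+1}-2\theta\sigma\quad(1\le j<k).$$

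With $y_j=\max\{t_j,0\}$, define

$$f(x)=\frac\mu2|x|^2+\frac12\sum_{j=0}^{k-1}y_j^2.$$

Its gradient is

$$\nabla f=(\mu+\omega)x-y_0v_1+\sum_{j=1}^{k-1}y_j(v_j-v_{j+1}),\qquad\omega=\frac1\sigma\Big(\frac{\mu y_0}4-2\theta\sum_{j\ge1}y_j\Big).$$

At a $j$-blind point we have $y_i=0$ for $i\ge j$. So the answer there depends only on $x,v_1,\dots,v_j$.

We check the condition number. Since every $y_j\le2\sigma$, (5.1) gives $|\omega|\le\mu/2$. The gradient is locally Lipschitz, and almost everywhere

$$\nabla^2f=\mu I+\omega\,\sigma\nabla^2\sigma+\sum_{t_j>0}\nabla t_j\nabla t_j^T,\qquad0\preceq\sigma\nabla^2\sigma\preceq I.$$

The matrix with rows $\nabla t_j$ is a difference matrix of norm at most 2, plus a matrix of rank one and norm at most $(1/16+4k\theta^2)^{1/2}\le1/2$. Hence $(\mu/2)I\preceq\nabla^2f\preceq8I$, and the ratio of these bounds is $\kappa$.

Next we show that the gradients at blind points lie in an open half space. Let $d=\sum_{j=1}^kd_jv_j$ and $Y=\sum_{j<k}e_jy_j\ge0$. Summation by parts gives

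$$Y\ge\sum_{j<k}e_jt_j=\frac{\mu\sigma}4+2\mu\langle x,d\rangle-e_kx_k-2\theta\sigma(d_k-1).$$

At a blind point $|x_k|\le\theta\sigma$. Since $e_k+2d_k\le2d_{k+1}$, (5.1) yields $Y\ge2\mu\langle x,d\rangle+\mu/8$. Write $\mu+\omega=2\mu\xi$, where $1/4\le\xi\le3/4$. Then

$$\langle\nabla f(x),d\rangle=2\mu\xi\langle x,d\rangle-Y\le\xi(Y-\mu/8)-Y\le-\mu/32. \tag{5.2}$$

Define

$$h(x)=\min_{t\ge0}\{f(x-td)-\mu t/32\}.$$

This is a finite convex function with $h\le f$, and $h(td)\to-\infty$ as $t\to\infty$. By (5.2), the minimum is attained at $t=0$ when $x$ is blind. There $h(x)=f(x)$, and so the only subgradient of $h$ is $\nabla f(x)$.

Finally replace $f$ by $(H/8)s^2f(x/s)$, and $h$ likewise. Blindness is invariant under scaling. Since $0\le f$ and $f(0)\le1$, the new function lies in $\mathcal S(\kappa)$ for small $s$. Lemma 5.1 applies. ∎

PROOF OF (ii). Put $\rho=4/K\le1/2$. Since $k\le\rho^{-2}e^{\rho^2k}$, the hypothesis gives

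$$k\theta e^{8\rho^2k}\le\rho/3. \tag{5.3}$$

In particular $k\le n/2$, and the numbers $\rho_j=2\rho-3j\theta$ lie in $[\rho,2\rho]$. For $1\le j\le k$ define

$$Q_j=\{w:\ |w|\le1,\ |w_i|\le\theta\text{ for }i\ge j\},\qquad h_j(x)=x_j+\rho_j\max_{w\in Q_j}\langle w,x\rangle.$$

Let $h=\max_jh_j$ and $f=\max\{h,\rho|x|/2\}$. Both functions are convex, positively homogeneous and 2-Lipschitz. As subgradient of $h$ take $v_i+\rho_iw$, where $i$ is the least maximizing index and $w$ is the maximizer of least norm in $Q_i$. Use the same subgradient for $f$ wherever $f=h$.

Let $x$ be $j$-blind. For $i\ge j$ the maximum over $Q_i$ is $|x|$. Hence for $i>j$,

$$h_i(x)\le(\rho_j-2\theta)|x|\le h_j(x).$$

Also $h_j(x)\ge(\rho-\theta)|x|\ge\rho|x|/2$. So $f(x)=h(x)$, and only the indices $i\le j$ matter.

For such an $i$, delete from $Q_i$ the constraints with indices $j,\dots,k$. The resulting set depends only on $v_1,\dots,v_{j-1}$. Let $w$ be its maximizer of least norm. Then $\Pi_jw$ is a multiple of $\Pi_jx$, because projecting $\Pi_jw$ onto the span of $\Pi_jx$ preserves both feasibility and the objective. By blindness, $w$ satisfies the deleted constraints. It is therefore also the maximizer of least norm in $Q_i$. Thus the answer depends only on $x,v_1,\dots,v_j$.

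It remains to show that $h$ is unbounded below. Let $d_i=(1+16\rho^2)^{i/2}$ and $d=-\sum d_iv_i$. For $w\in Q_j$, (5.3) gives

$$\langle w,d\rangle\le\Big(\sum_{i<j}d_i^2\Big)^{1/2}+k\theta d_k\le\frac{d_j}{4\rho}+\frac\rho3.$$

So $h_j(d)\le-d_j/2+2\rho^2/3<0$ for every $j$, and $\inf h=-\infty$ by homogeneity. Multiply $f$ and $h$ by $G/2$. Then $f\in\mathcal L(K)$, and Lemma 5.1 applies. ∎

We now determine the dependence on $\delta$. Let $W(n,p)$ be the law of $XX^T$, where $X$ is an $n\times p$ matrix of independent standard normal variables and $p\ge n$. We need three known facts about a matrix $A$ with this law.

1. For a fixed unit vector $v$, the Schur complement of $\langle v,Av\rangle$ in $A$ has law $W(n-1,p-1)$ and is independent of $Av$ [14, Theorem 3.2.10].
2. With probability at least $1-2e^{-t^2/2}$, the square roots of the eigenvalues lie between $\sqrt p-\sqrt n-t$ and $\sqrt p+\sqrt n+t$ [7].
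3. If $p=n+2a-1$ with $a$ a positive integer, then
$$\Pr\{\lambda_{\min}(A)\le s\}\sim c_a\,n(n+2)\cdots(n+2a-2)\,s^a\quad\text{as }s\to0,$$
where $c_a>0$ depends only on $a$. This follows from the bounds on the density of $\lambda_{\min}$ in [5].

THEOREM 5.3. *Let $16\le\kappa\le n$ and $Q\le n/2$. Suppose that a $\delta$-sound procedure stops within $Q$ evaluations with probability at least $2/3$ on every quadratic in $\mathcal S(\kappa)$. Then $4\delta\ge e^{-30Q/\sqrt\kappa}$.*

PROOF. Put $a=\lceil20n/\sqrt\kappa\rceil$ and $p=n+2a-1$. Then $\sqrt p-\sqrt n\ge9\sqrt{n/\kappa}$, and so

$$\frac{\sqrt p+\sqrt n+3}{\sqrt p-\sqrt n-3}\le1+\frac23\sqrt\kappa\le\sqrt\kappa.$$

Draw $A$ from $W(n,p)$ and let

$$f(x)=\frac{H\langle x,Ax\rangle}{2(\sqrt p+\sqrt n+3)^2}-\langle b,x\rangle,$$

where $b$ is fixed and $0<|b|^2\le2H\varepsilon/\kappa$. By fact 2, $f\in\mathcal S(\kappa)$ with probability greater than $0.9$. So for some constant $B$ the event

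$$E=\{\text{a number }\psi\ge-B\text{ is returned within }Q\text{ evaluations}\}$$

has probability at least $1/4$.

An evaluation at $x$ is determined by $Ax$. We may therefore assume that the procedure learns the products of $A$ with exactly $Q$ adaptively chosen orthonormal vectors. Let $A'$ be the Schur complement of the corresponding block of $A$. Given the earlier products, each new product is equivalent to a product with the current Schur complement. So fact 1 and induction show, as in [3], that $A'$ has law $W(n-Q,p-Q)$ conditionally on the seed and all the answers.

The inverse of $A'$ is a principal block of $A^{-1}$, and hence $\lambda_{\min}(A)\le\lambda_{\min}(A')$. It follows that

$$\Pr\{E\mid\lambda_{\min}(A)\le s\}\ge\frac14\cdot\frac{\Pr\{\lambda_{\min}(A')\le s\}}{\Pr\{\lambda_{\min}(A)\le s\}}. \tag{5.4}$$

By fact 3, as $s\to0$ the last ratio tends to

$$\prod_{i=0}^{a-1}\frac{n-Q+2i}{n+2i}\ge(1-Q/n)^a\ge4^{-aQ/n}\ge e^{-30Q/\sqrt\kappa}.$$

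On the other hand, conditionally on $\lambda_{\min}(A)\le s$, the least eigenvector is uniformly distributed. Minimizing $f$ along it shows that $\min f<-B$ with conditional probability tending to one. In that case $E$ means that a false bound was returned. Soundness holds for each $A$ separately, so the left side of (5.4) is at most $\delta+o(1)$. ∎

PROPOSITION 5.4. *For $\kappa>1$, a deterministic procedure which never returns a false bound needs at least $n+1$ evaluations on some quadratic in $\mathcal S(\kappa)$.*

PROOF. Let $x^1,x^2,\dots$ be the points evaluated, and let $V$ be the span of the differences $x^i-x^1$ so far. We maintain a quadratic, with Hessian $A$, which satisfies the inequalities defining $\mathcal S(\kappa)$ strictly. We require that its gradient $p$ at $x^1$ lie outside $AV$. At the start this just means $p\ne0$.

Suppose that a new point adds a direction $v\perp V$, where $\dim V\le n-2$. Add to the quadratic a small term $\frac12\langle x-x^1,D(x-x^1)\rangle$, with $D$ symmetric and $DV=0$. Earlier answers do not change, and $Dv$ can be any small vector in $V^\perp$. This space has dimension at least two. It meets $AV+Rp$ in dimension at most one, since $AV\cap V^\perp=\{0\}$. So we can arrange that $(A+D)v\notin AV+Rp$, which preserves the requirement.

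After at most $n$ evaluations, all the gradients lie in the affine space $p+AV$, which misses the origin. The maximum of the tangent planes is then unbounded below, and it is consistent with every answer. The procedure cannot have stopped. ∎

We collect these results. By the *cost* of a class we mean the least $Q$ such that some $\delta$-sound procedure stops within $Q$ evaluations, with probability at least $2/3$, on every member. The cost in rounds is defined in the same way.

THEOREM 5.5. *Let $n$ exceed a suitable absolute constant, and let $16\le\kappa\le n^{1/4}$, $8\le K\le n^{1/8}$ and $0\le\delta\le1/3$.*

*(i) The cost of $\mathcal S(\kappa)$ is*

$$\Theta\big(\min\{n,\ \sqrt\kappa\,\log(n/\delta)\}\big).$$

*For deterministic procedures it lies between $n+1$ and $n+O(n^{5/8})$.*

*(ii) For $\delta=1/3$, the cost of $\mathcal L(K)$ is $\Theta(K^2\log n)$.*

*(iii) With $N$ evaluations per round, where $2n+1\le N\le\exp(n^{1/20})$, the costs in rounds of the two classes are $\Theta(\sqrt\kappa\log n)$ and $\Theta(K^2\log n)$.*

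*The lower bounds apply to returning any finite number. The upper bounds are attained by procedures which always stop on the class and return $\psi\ge\min f-\varepsilon$.*

PROOF. On $\mathcal S(\kappa)$ take $r_0=\sqrt{\varepsilon/H}$. Then (H) holds with $\nu=1$, $\Lambda=H/2$, $R=\sqrt{8\kappa\varepsilon/H}$ and gradients bounded by $101HR$. Thus $T=O(\sqrt\kappa)$ and $\Gamma=O(\kappa)$. On $\mathcal L(K)$ take $r_0=\varepsilon/G$. Then (H) holds with $\nu=0$ and $R=K\varepsilon/G$, so $T=O(K^2)$ and $\Gamma=O(K)$. The upper bounds follow from Theorems 4.3 and 4.4, with $q=\lceil\sqrt n\rceil$.

For $1\le N\le\exp(n^{1/20})$ and $n$ large, the two parts of Theorem 5.2 apply with

$$k=\lfloor\sqrt\kappa\ln n/140\rfloor\quad\text{and}\quad k=\lfloor K^2\ln n/2880\rfloor$$

respectively. Theorem 5.3 adds the lower bound $\min\{n/2,\ \sqrt\kappa\ln(1/(4\delta))/30\}$ in (i). Proposition 5.4 gives the deterministic lower bound. ∎

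We have not proved matching lower bounds for $0<\nu<1$, nor for the dependence on $\delta$ in the class $\mathcal L(K)$.

## 6. Computational remarks

In [10] it is proposed that a first feasible solution of the Apex dual be found by a grid or Monte Carlo search. A search whose points are chosen before any gradient is seen is a sound procedure with one round. By Theorem 5.2, it needs $e^{cn}$ points in the worst case, for an absolute constant $c>0$ and large $n$. This is so even without constraints, with condition number 16 and a nearly optimal starting point. In the same setting, Theorem 4.4 gives a complete certificate with $n+o(n)$ adaptively chosen points, or in $O(\log n)$ rounds.

The randomized procedure can be attached to any unconstrained minimization method as a stopping rule. For $j=1,2,\dots$, let the method make $2^j$ evaluations. Then move the origin to its best point, draw a fresh $u$, and run the procedure with error probability $2^{-j}\delta$ for at most $2^j$ evaluations. For every convex function, the probability of a false bound is at most $\delta$.

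Suppose that the function has an $H$-Lipschitz gradient and happens to be strongly convex, with unknown condition number $\kappa$. Suppose also that the method reaches accuracy $\varepsilon$ after $t$ evaluations. With $r_0=\sqrt{\varepsilon/H}$, Theorem 4.3 shows that the combined scheme stops after

$$O\big(t+\sqrt\kappa\log(n\kappa/\delta)\big)$$

evaluations, and returns an interval of length at most $\varepsilon$.

All of our counts refer to evaluations in exact arithmetic. Between evaluations, the procedures solve nearest point problems over polyhedra, and Theorem 4.4(ii) also computes eigenvectors. We have not tried to minimize this work or the numerical constants.
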